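# How Much Can Gas Pricing Do for Liquidity Providers? Sharp Bounds under Linear Price Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

Gas fees determine when arbitrageurs correct an automated market maker (AMM), and therefore how much its liquidity providers (LPs) lose. Zang, Wang and Zhang (2026) make volatility-dependent gas a main driver of liquidity provision. We determine how far this channel can go for pools with constant depth and linear price impact, martingale reference prices, and arbitrage trades that stop at the edge of the no-arbitrage band.

We compare one flat gas fee with every rule that uses no more arbitrage trades in expectation. Such a rule may depend on the pool, on volatility, and on the whole history. There are three results, the first two up to an additive constant independent of the horizon. First, with continuous prices and instant execution, every rule leaves LPs at least $3/4$ of their total loss under the flat fee. Second, with discrete blocks and arbitrary jumps, the fraction is $1-r^2/6=0.5737\ldots$, where $r\in(1,2)$ solves $r^3(6-r)=18$. Both constants are sharp. Third, if gas clears a fixed capacity for arbitrage under Brownian prices, it is convex in variance but grows at most linearly. Clearing each volatility regime separately never lowers long-run LP losses below those of a flat fee with the same throughput.

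## 1 Introduction

An AMM updates its quote only when somebody trades with it, and every trade occupies block space. When the price on a centralized exchange (CEX) moves, arbitrageurs wait until the discrepancy covers both the swap fee and the gas fee. What they then collect is paid by LPs. The rule that prices block space thus also governs adverse selection in every pool on the chain.

Zang, Wang and Zhang (2026) bring this link into equilibrium analysis. They find that CEX volatility predicts gas prices, and they model gas as a function $g(v)$ of the variance $v$. They obtain a hump-shaped supply of liquidity assuming, among other things, that $g$ is convex and outgrows $v$. Their function $g$ is a primitive. This leaves open which functions congestion can generate, and how much any gas rule could change what LPs lose.

Cheaper gas reduces losses but consumes more block space, so we hold the expected number of arbitrage trades fixed. Even then, a flat fee looks crude. It ignores volatility, treats deep and shallow pools alike, and cannot react to an impending jump. We show that the total gain from using all this information is bounded by a universal constant, and we find the constant. We work throughout with linear price impact, constant depth, martingale prices, and trades that stop at the edge of the band (§3).

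We begin with continuous prices and instant execution (§4). For a single pool, a constant fee is optimal in the long run among all rules with the same throughput. With many pools, reallocating block space can save one quarter of the total loss and no more, up to a constant independent of the horizon.

We then derive $g(v)$ from market clearing, with Brownian prices and a fixed capacity for arbitrage (§5). The resulting curve is convex and $g(v)/v$ is nondecreasing, in line with the assumption of Zang et al. But $g(v)/v$ is bounded, whereas their proof uses its divergence.

Finally, we allow discrete blocks and arbitrary martingale jumps (§6). This gives our main result: in the long run, the loss under a flat fee is at most **$1.7429\ldots$ times** the loss under any rule with the same budget, and no smaller factor is valid. The proof rests on a martingale inequality, which we establish with an explicit hedging strategy.

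## 2 Literature Review

Milionis et al. (2022) introduced loss-versus-rebalancing as a measure of adverse selection. The closest work on gas is Milionis, Moallemi and Roughgarden (2023). For one pool with Poisson blocks, they split this loss into arbitrage profit and swap fees. They also show that a lower exogenous gas fee reduces LP losses when blocks are fast. Our Lemma 1 is the quadratic form of their decomposition.

The closest optimality result is due to Nezlobin and Tassy (2025), whose constant-depth model we use. For one pool with Brownian prices and no gas, they prove that evenly spaced blocks asymptotically minimize losses among i.i.d. block times with a given mean. Bundi (2026) studies block time under jump-diffusion prices, and Jia and Yu (2026) study its equilibrium effects. In these papers the clock does not respond to prices. We budget trades instead of blocks, optimize over all adapted trade times, and let many pools share the budget.

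He, Yang and Zhou (2025) and Capponi, Cartea and Drissi (2026) analyze bidding for priority within a block. That problem is separate from ours, as is the overrun order flow of Zang et al. (2026).

We borrow three ideas from other fields. The efficiency of threshold rules under a limit on the number of trades is familiar from discrete hedging (Fukasawa 2011). Our factor $4/3$ comes from the same completion of a square as the price of anarchy for affine routing (Roughgarden and Tardos 2002; Correa, Schulz and Stier-Moses 2008). Proving a martingale inequality by a pathwise hedge follows Burkholder (1984) and Beiglböck and Nutz (2014). To our knowledge, no bound comparing flat gas with arbitrary allocations of block space across AMM pools was previously known.

## 3 Institutional Background and Model

### 3.1 Pools, Prices, and Gas

**Reference prices.** There are $n$ pools. Pool $i$ has a reference log price $p^i$, which is a square-integrable martingale with $p^i_0=0$. All prices share one filtration, and their volatilities and correlations are unrestricted. We use two clocks.

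- In the *continuous model*, $t\in[0,T]$, prices have continuous paths, and trades can occur at any time.
- In the *block model*, $t\in\{0,1,\dots,T\}$ counts blocks and price increments are arbitrary. In each block the price moves first and trades follow.

The block model covers jumps and random block times whenever the sampled price is a square-integrable martingale. We drop the index $i$ when discussing one pool.

**Pools.** A pool has depth $L>0$, swap fee $\gamma\ge0$, and log price $q$ with $q_0=0$. Its *gap* is $X=p-q$ and its *excess* is $Y=(|X|-\gamma)^+$. Moving $q$ a distance $a$ toward $p$ earns the trader
$$L\left[(|X|-\gamma)a-\tfrac12a^2\right]$$
at the LPs' expense, net of swap fees and before gas. This is the local quadratic payoff of Zang et al. (2026, §6.3), with $L$ in place of their depth proxy $K^\beta$.

When $Y>0$, the best trade has size $\Delta=Y$. It earns $L\Delta^2/2$ and moves $X$ to the nearer endpoint of $[-\gamma,\gamma]$. We call this trade a *correction*. Only corrections move $q$, and gas revenue is not returned to LPs.

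**Policies.** A *policy* $\pi$ specifies, for each pool, stopping times at which the pool is corrected, almost surely finitely many up to $T$. Gas is a fixed cost, so it affects the timing of corrections but not their optimal size. Hence policies include gas rules that depend on the pool, on volatility, or on any other current or past information. They also include quotas and direct scheduling.

The *flat policy* with fee $g>0$ corrects pool $i$ as soon as the profit reaches $g$, that is, as soon as
$$Y^i\ge\delta_i:=\sqrt{2g/L_i}.$$

### 3.2 Losses and Block Space

For one pool, let $N$ be the number of corrections up to $T$, and put $M=\sum_j\Delta_j$ and $S=\sum_j\Delta_j^2$. The loss and block-space use of a policy are
$$\mathcal L^\pi=\sum_i\frac{L_i}{2}\,\mathbb E\big[S^i+(Y_T^i)^2\big],\qquad \mathcal N^\pi=\sum_i\mathbb E[N^i].$$
The term $Y_T^2$ counts the arbitrage still outstanding at the horizon, so a policy cannot hide a loss by postponing it. We write $\mathcal L^g$ and $\mathcal N^g$ for the flat policy.

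**Lemma 1 (Variance accounting).** *In either model, for every pool and policy,*
$$\mathbb E\big[S+2\gamma M+X_T^2\big]=V_T:=\mathbb E[p_T^2].$$

Every unit of variance ends up as arbitrage profit, as swap fees, or in the current gap. The proof is in Appendix A.1.

Our comparisons contain the additive constant
$$B=\sum_i\left(g+\tfrac12L_i\gamma_i^2\right),$$
which depends on neither the horizon nor the price processes.

We call a constant $c$ in a bound $\mathcal L^\pi\ge c\,\mathcal L^g-B$ *sharp* if the following holds. For each $c'>c$, some fixed market and policy meet the block-space budget for all large $T$, with $\mathcal L^g\to\infty$ and $\limsup_T\mathcal L^\pi/\mathcal L^g<c'$.

## 4 Baseline Model: Continuous Prices

### 4.1 A Single Pool

Define $\Lambda(v,C)=\big(\sqrt{v+\gamma^2C}-\gamma\sqrt C\big)^2$.

**Proposition 2 (Least loss at a given throughput).** *Consider one pool in either model. Suppose $V_T/T\to v>0$ and $\limsup_T\mathcal N^\pi/T\le C$, where $C>0$. Then*
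$$\liminf_{T\to\infty}\frac{\mathcal L^\pi}{T}\ge\frac L2\,\Lambda(v,C).$$
*In the continuous model, the flat fee whose threshold solves $\delta(\delta+2\gamma)=v/C$ has throughput $C$ and attains the bound.*

With continuous prices, therefore, conditioning gas on volatility cannot help a single pool in the long run, however volatility fluctuates. Also, $\Lambda(v,C)$ rises to $v$ as $C\downarrow0$. When corrections become rare they also become large, and the loss approaches that of a pool with no swap fee.

Zang et al. derive the decline of liquidity at high variance from gas that grows fast enough to stop corrections. In our setting, a decline in the return to liquidity needs no assumption on the growth of gas.

**Corollary 3 (A variance ceiling).** *In the setting of Proposition 2, suppose LPs also receive expected noise-trader fees of at most $fL$ per unit time. Their long-run income net of arbitrage losses is negative under every such policy if*
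$$v>2f+2\gamma\sqrt{2fC}.$$

At a given price level $Q$, the noise-fee formula of Zang et al. (§6.1) satisfies the hypothesis with $f=Q(e^\gamma-e^{-\gamma})\sigma_N/\sqrt{2\pi}$, in their notation. Both results are proved in Appendix A.2.

### 4.2 Pools That Share a Chain

The next theorem also lets the competing policy use $\omega$ times as much block space as the flat fee.

**Theorem 4 (Three-quarters bound).** *In the continuous model, let $g>0$ and $\omega\ge1$. Every policy with $\mathcal N^\pi\le\omega\,\mathcal N^g$ satisfies*
$$\mathcal L^\pi\ge c(\omega)\,\mathcal L^g-B,\qquad c(\omega)=\begin{cases}1-\omega/4,&1\le\omega\le2,\\ 1/\omega,&\omega\ge2.\end{cases}$$
*In particular, $c(1)=3/4$. For every $\omega$ the constant is sharp, even if all pools charge the same swap fee and track the same Brownian price.*

Under a flat fee, every correction costs LPs exactly $g$, but an additional correction is not equally useful everywhere. In a deep pool, where $\delta\ll\gamma$, doubling the number of corrections roughly halves the loss. In a shallow pool, where $\delta\gg\gamma$, the loss barely depends on that number.

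The worst case for $\omega=1$ has half of the block space in each kind of pool. Moving all of it to the deep pool halves one half of the total loss. Appendix A.4 gives the proof.

## 5 Gas Fee Dynamics

We now make gas endogenous in the continuous model. Pool $i$ has a Brownian price with variance rate $a_iv$, where $a_i>0$ and $v$ is market-wide variance. The chain has room for $C$ corrections per unit time. By Lemma 1, a constant fee $g$ uses exactly this capacity in the long run when
$$\sum_i\frac{a_iv}{\delta_i(\delta_i+2\gamma_i)}=C,\qquad \delta_i=\sqrt{2g/L_i}.\tag{1}$$

**Proposition 5 (Market-clearing gas).** *Fix the depths, the swap fees, and $C$. Equation (1) has a unique solution $g(v)$, with the following properties.*

1. *(Shape.) The function $g$ is increasing, convex and unbounded. Its elasticity $vg'(v)/g(v)$ lies in $[1,2]$.*
2. *(Growth.) The ratio $g(v)/v$ is nondecreasing, concave, and at most $\sum_i a_iL_i/(2C)$. It is strictly increasing if some $\gamma_i>0$.*
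3. *(Cost of following volatility.) Suppose variance takes finitely many positive values $v_j$ during consecutive spells of length $\rho_jT$, where $\sum_j\rho_j=1$. Let $\bar v=\sum_j\rho_jv_j$. Charging $g(v_j)$ in spell $j$ and charging $g(\bar v)$ throughout both give long-run throughput $C$. The ratio of their long-run losses satisfies*
$$1\le\frac{\sum_j\rho_j\,g(v_j)}{g(\bar v)}\le\frac{\sum_j\rho_jv_j^2}{\bar v^2}.$$

With positive swap fees, parts 1 and 2 derive the gas assumption stated in the hump-shape theorem of Zang et al. (§6.5). Their proof of the falling tail additionally uses $g(v)/v\to\infty$. Part 2 shows that arbitrage congestion at fixed capacity cannot supply that property. Part 3 shows that the comovement of gas with volatility is itself a cost to LPs. See Appendix A.5 for the proof.

## 6 Extended Model: Discrete Blocks and Price Jumps

Jumps give a scheduler a new advantage. A flat fee may leave an excess just below $\delta$ uncorrected when a jump of size $J$ arrives. The loss is then proportional to $(\delta+J)^2$, while an earlier correction would have reduced it to $\delta^2+J^2$. A scheduler can also gain by waiting after a jump. The following theorem accounts for all such strategies.

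Let $r=1.5992\ldots$ be the unique root of $r^3(6-r)=18$ in $(1,2)$, and set
$$\alpha=r^2/6=0.4262\ldots,\qquad b=r-1.$$

**Theorem 6 (Exact bound for arbitrary martingales).** *In the block model, for every $g>0$, every policy with $\mathcal N^\pi\le\mathcal N^g$ satisfies*
$$\mathcal L^\pi\ge(1-\alpha)\,\mathcal L^g-B.$$
*The constant $1-\alpha=0.5737\ldots=1/1.7429\ldots$ is sharp, already for two pools.*

The main step is an inequality for one pool. Define
$$F(x)=x^2-2bx+\alpha,\qquad R(x)=F(x)-\alpha x^2.$$
Call a policy *settled* if it leaves no excess at time $T$.

**Proposition 7 (Martingale inequality for corrections).** *Consider one pool in the block model, with any $\gamma\ge0$. Let $\Delta_j$ be the corrections of the flat policy with threshold $\delta=1$. Let $\Delta'_j$ be those of any settled policy. Then*
$$\mathbb E\sum_jR(\Delta_j)\le\mathbb E\sum_jF(\Delta'_j).$$

To prove this, we run both policies on the same price path and keep an account. It receives $F(\Delta')$ at each correction of the competing policy and pays $R(\Delta)$ at each flat correction. When the two pool prices separate, the account also takes a position in the reference asset. We choose that position so that the final balance is nonnegative on every path (Appendix A.6).

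In the extremal market, the scheduler clears the excess before each jump. It then waits for one small price move before correcting the jump. Depending on the sign of that move, it prepares for the next jump with either one or two further corrections. The equation for $r$ says that both continuations are tight at once. Appendix A.7 gives the construction and completes the proof of Theorem 6.

## 7 Conclusion

With constant depth, linear price impact and martingale prices, a flat gas fee is within a constant factor of the best use of block space for LPs. The exact long-run factor is $4/3$ for continuous prices and $1.7429\ldots$ for arbitrary martingales observed at blocks. With continuous prices the gain comes from treating pools differently, and responding to volatility adds nothing.

The budget in these results is an expected total, so the flat fee is not required to respect a cap in each block. We have not treated depth that varies with price, LP entry and exit, or trades that overrun the edge of the band. Extending the bounds to those settings remains open.

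## A Supplementary Materials: Proofs

Any policy $\pi$ can be settled by adding a correction at $T$ where needed. This leaves its loss unchanged and adds at most one correction per pool. We write $X',N',M',S'$ for the settled version of $\pi$. Thus, for one pool,
$$|X'_T|\le\gamma,\qquad \mathcal L^\pi=\tfrac L2\,\mathbb ES',\qquad \mathbb EN'\le\mathcal N^\pi+1.$$

### A.1 Proof of Lemma 1

A correction of size $\Delta$ lowers $X^2$ from $(\gamma+\Delta)^2$ to $\gamma^2$. Itô's formula, or expansion of the square in discrete time, gives
$$X_T^2=2\int_0^TX_{t-}\,dp_t+[p]_T-S-2\gamma M.$$
Each correction moves $q$ toward $p$ without passing it. Hence $|X_t|\le2\sup_{s\le T}|p_s|$, which is square-integrable by Doob's inequality. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, the integral has mean zero. Finally, $\mathbb E[p]_T=V_T$. ∎

In particular $\mathbb ES<\infty$, so the flat policy has $\mathbb EN\le\mathbb ES/\delta^2<\infty$.

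In the continuous model, every flat correction has size exactly $\delta$, and $|X|\le\gamma+\delta$. For one pool, Lemma 1 therefore gives
$$\mathcal N^g=\frac{V_T}{\delta(\delta+2\gamma)}+O(1),\qquad \mathcal L^g=g\,\mathcal N^g+O(1),\tag{2}$$
with errors bounded uniformly in $T$.

### A.2 Proofs of Proposition 2 and Corollary 3

Put $m=\mathcal N^\pi+1$. Cauchy–Schwarz gives $\mathbb EM'\le\sqrt{m\,\mathbb ES'}$. By Lemma 1,
$$V_T-\gamma^2\le\mathbb ES'+2\gamma\sqrt{m\,\mathbb ES'}.$$
For $V_T\ge\gamma^2$, completing the square yields $\mathbb ES'\ge\Lambda(V_T-\gamma^2,m)$.

The function $\Lambda$ is continuous, homogeneous of degree one, and nonincreasing in its second argument. Dividing by $T$ proves the bound.

By (2), the stated flat fee has throughput $C$ and loss rate $LC\delta^2/2$. Since $\delta=\sqrt{\gamma^2+v/C}-\gamma$, this equals $L\Lambda(v,C)/2$.

For the corollary, $\Lambda(v,C)>2f$ is equivalent to $\sqrt{v+\gamma^2C}>\sqrt{2f}+\gamma\sqrt C$. Squaring gives the stated threshold. ∎

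### A.3 A Comparison Lemma

Fix a pool. Measure prices in units of its threshold $\delta$ and money in units of $g$. Then $\delta=g=1$ and $L=2$. Unprimed quantities now refer to the flat policy.

**Lemma 8.** *Let $0\le\lambda\le\kappa\le1$, $s\ge0$, and $\mathcal N^\pi<\infty$. Suppose that, in these units, every pool satisfies*
$$\mathbb E\big[(\kappa-\lambda)S+\lambda N-sM\big]\le\mathbb E\big[S'+\lambda N'-sM'\big].\tag{3}$$
*Then, in the original units,*
$$(\kappa-\lambda)\mathcal L^g+\lambda g\,\mathcal N^g\le\mathcal L^\pi+\lambda g\,\mathcal N^\pi+B.$$

*Proof.* We first show that each pool satisfies
$$\mathbb E[(\kappa-\lambda)S+\lambda N]\le\mathbb E[S'+\lambda N']+\gamma^2.$$
If $\mathbb EM\le\mathbb EM'$, this follows from (3). Otherwise, apply Lemma 1 to both policies. Since $|X'_T|\le\gamma$, we get $\mathbb ES\le\mathbb ES'+\gamma^2$. Flat corrections have size at least one, so $N\le S$ and $(\kappa-\lambda)S+\lambda N\le S$. The inequality follows in this case too.

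The pool's flat loss is at most $\mathbb ES+1$, and settling adds at most one correction. The total additive error is thus at most $(\kappa-\lambda)+\lambda+\gamma^2\le1+\gamma^2$. In the original units this is $g+L\gamma^2/2$. Sum over pools. ∎

### A.4 Proof of Theorem 4

**The bound.** Let $0<\lambda\le1/4$ and $\kappa=s=2\sqrt\lambda$. In normalized units $S=M=N$, so the left side of (3) is zero. The right side is $\mathbb E\sum_j(\Delta'_j-\sqrt\lambda)^2\ge0$.

Apply Lemma 8, and use $\mathcal N^\pi\le\omega\mathcal N^g$ and $g\mathcal N^g\le\mathcal L^g$. This gives
$$\mathcal L^\pi\ge(2\sqrt\lambda-\omega\lambda)\,\mathcal L^g-B.$$
Take $\lambda=1/4$ if $\omega\le2$, and $\lambda=1/\omega^2$ otherwise.

**Sharpness.** Let all pools track one standard Brownian motion and charge the same swap fee $\gamma$. Take $g=1$.

Suppose first that $\omega\le2$. Use one deep pool with threshold $1$ and $m$ shallow pools with threshold $\gamma^2$. By (2), under the flat policy each pool's loss rate equals its correction rate. For the deep pool and for each shallow pool, these rates are respectively
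$$\nu_0=\frac1{1+2\gamma},\qquad \nu_1=\frac1{\gamma^2(\gamma^2+2\gamma)}.$$

Let $\pi$ correct the deep pool at threshold $1/2$ and never correct a shallow pool. In the deep pool, its correction rate is $4/(1+4\gamma)$ and its loss rate is $1/(1+4\gamma)$. Each shallow pool loses at most $LV_T/2$, so its loss rate is at most $\gamma^{-4}=(1+2/\gamma)\nu_1$.

Choose the least $m$ with $\omega(\nu_0+m\nu_1)>4/(1+4\gamma)$. The budget then holds for all large $T$. As $\gamma\to\infty$, we have $\nu_1/\nu_0\to0$, and hence $m\nu_1/\nu_0\to2/\omega-1$. The resulting upper bound on the long-run loss ratio tends to
$$\frac{1/2+(2/\omega-1)}{2/\omega}=1-\frac\omega4.$$

If $\omega>2$, use only the deep pool, and let $\pi$ use threshold $1/\omega_0$ with $0<\omega_0<\omega$. By (2), as $\gamma\to\infty$ the throughput ratio tends to $\omega_0$ and the loss ratio tends to $1/\omega_0$. Let $\omega_0\uparrow\omega$. ∎

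### A.5 Proof of Proposition 5

Put $u=\sqrt g$, $c_i=\gamma_i\sqrt{2L_i}$, and
$$h(u)=\frac1{2C}\sum_ia_iL_i\,\frac{u}{u+c_i}.$$
Equation (1) is equivalent to
$$v=\frac{u^2}{h(u)}=2C\left(\sum_i\frac{a_iL_i}{g+c_i\sqrt g}\right)^{-1}.$$
The last expression increases continuously from $0$ to $\infty$ in $g$. This gives existence, uniqueness, monotonicity and unboundedness.

The map $(x_i)\mapsto(\sum_i1/x_i)^{-1}$ is increasing and concave on the positive orthant, and each $g+c_i\sqrt g$ is concave. Thus $v$ is concave in $g$, and $g$ is convex in $v$.

The function $h$ is positive, nondecreasing and concave. The map $(u,z)\mapsto u^2/z$ is jointly convex and decreasing in $z>0$. So $v$ is convex in $u$, and $u$ is concave in $v$. It follows that
$$\phi(v):=g(v)/v=h(u(v))$$
is nondecreasing and concave. The formula for $h$ gives the remaining claims in part 2. Positivity and concavity give $0\le v\phi'(v)\le\phi(v)$, which is the elasticity bound.

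For part 3, apply (2) within each spell. The gap at the start of a spell is bounded independently of $T$, so it changes only the $O(1)$ terms. The varying fee therefore has throughput $C$ and loss rate $C\sum_j\rho_jg(v_j)$. Applying (2) to the whole horizon shows that the flat fee has throughput $C$ and loss rate $Cg(\bar v)$.

Jensen's inequality gives the lower bound on the ratio. For the upper bound, concavity of $\phi$ gives
$$\sum_j\rho_jv_j\phi(v_j)\le\bar v\phi(\bar v)+\phi'(\bar v)\Big(\sum_j\rho_jv_j^2-\bar v^2\Big).$$
Now use $\phi'(\bar v)\le\phi(\bar v)/\bar v$. ∎

### A.6 Proof of Proposition 7

#### A.6.1 Constants and scalar inequalities

Set
$$\mu=\alpha-b^2,\qquad J=1/\alpha-1,\qquad \eta=J-2b.$$
Then $F(x)=(x-b)^2+\mu$. We have $\mu=(1+2b-5b^2)/6$, and the equation for $r$ gives $1/\alpha=(1+b)(5-b)/3$. Consequently
$$\eta=\frac{(1-b)^2}{2}+\mu=\frac{(1-2b)^2}{3}+2\mu,\tag{4}$$
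since all three expressions equal $(2-2b-b^2)/3$.

Evaluating $r^3(6-r)$ at $1.5992$ and $1.5993$ brackets the root and yields
$$0.5992<b<0.5993,\quad 0.4262<\alpha<0.4263,\quad 0.067<\mu<0.0673,$$
$$1.345<J<1.347,\quad 0.147<\eta<0.148.$$

Define $G(x)=x^2-R(x)=\alpha(x^2-1)+2bx$, which is positive and increasing for $x\ge1$. Also define
$$\chi(d)=\min\left\{\frac{(d-mb)^2}{k+1}+k\mu\ :\ k\in\mathbb Z_{\ge0},\ m\in\{-k,-k+2,\dots,k\}\right\}.$$
This function is even, and $\min(d^2,\mu)\le\chi(d)\le d^2$.

**Lemma 9.**

- **(a)** $\chi(d\pm a)\le\chi(d)+F(a)$ for all $d$ and all $a\ge0$.
- **(b)** If $|d|\le1\le\Delta$, then $\chi(d)-R(\Delta)\ge-F(\Delta-d)$.
- **(c)** If $|d|\le1\le\Delta$ and $\Delta-d<2/3$, then $\chi(d)-R(\Delta)\ge\chi(\Delta-d)$.
- **(d)** If $2/3\le x<u<1$, then $u^2-F(x-u)+F(u-x)\ge\chi(u)$.
- **(e)** Let $\Delta\ge1$ and $u\le\Delta-2/3$. Then $G(\Delta)-F(-u)\ge-F(u)$. If also $|u|<2/3$, then $G(\Delta)-F(-u)\ge\chi(u)$.

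*Proof.* We first record two facts. Use $\chi(d)\le d^2$ on $[0,1/3]$ and $\chi(d)\le(d-b)^2/2+\mu$ on $[1/3,1]$. This gives
$$\chi\le1/9\ \text{ on }[0,2/3],\qquad \chi\le\eta\ \text{ on }[0,1].\tag{5}$$
Next,
$$\chi(d)=\tfrac12(d-b)^2+\mu\qquad\text{for }0.88\le d\le1.\tag{6}$$
Indeed, this term is at most $\eta$ by (4), and every other term in the minimum is at least $\eta$. That is immediate for $k=0$ and for $(k,m)=(1,-1)$. For $k=2$ it follows from $|d-mb|\ge2b-1$ and (4). For $k\ge3$ it follows from $3\mu>\eta$.

(a) Let $(k,m)$ attain $\chi(d)$, and use $(k+1,m\pm1)$ for $\chi(d\pm a)$. By Cauchy–Schwarz,
$$\frac{\big(d-mb\pm(a-b)\big)^2}{k+2}\le\frac{(d-mb)^2}{k+1}+(a-b)^2.$$
Add $(k+1)\mu$ to both sides.

(b) We have
$$R(\Delta)-F(\Delta-d)=2d(\Delta-b)-d^2-\alpha\Delta^2.$$
This is negative for $d\le0$. For $d\ge0$, maximizing over real $\Delta$ bounds it by $Jd^2-2bd$, which is nonpositive on $[0,0.88]$.

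For the remaining interval, consider $Jd^2-2bd-\frac12(d-b)^2-\mu$. It is convex, negative at $0$, and zero at $1$ by (4). So it is nonpositive on $[0.88,1]$, and (6) gives the claim.

(c) The hypotheses imply $d>1/3$, $\Delta<5/3$ and $\Delta-d\ge0$. The function $R$ is convex, with
$$R(1)<-0.19,\qquad R(1.55)<-0.05,\qquad R(5/3)<0.023.$$
If $\Delta\le1.55$, then (5) gives
$$R(\Delta)+\chi(\Delta-d)<-0.05+1/9<\mu\le\chi(d).$$
If $\Delta>1.55$, then $\Delta-d\in(0.55,2/3)$ and $d>0.88$. The term $(k,m)=(1,1)$ gives $\chi(\Delta-d)<\mu+0.003$. Hence $R(\Delta)+\chi(\Delta-d)<\mu+0.026$, whereas $\chi(d)>\mu+0.039$ by (6).

(d) The left side equals $u^2-4b(u-x)$, which is at least $u^2-4b(u-2/3)$. The latter decreases in $u$ for $u\le1$. It is therefore at least $1-4b/3>0.2>\eta$. Apply (5).

(e) Since $F(-u)-F(u)=4bu$ and $b^2<\alpha$,
$$G(\Delta)-F(-u)+F(u)\ge\alpha\Delta^2-2b\Delta-\alpha+\frac{8b}3\ge\frac{8b}3-\alpha-\frac{b^2}{\alpha}>\frac{8b}{3}-\alpha-1>0.$$

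For the second claim, $G(\Delta)-F(-u)$ is at least $G(\max\{1,u+2/3\})-F(-u)$. This function of $u$ is concave on each of $[-2/3,1/3]$ and $[1/3,2/3]$. Its values at $-2/3$, $1/3$ and $2/3$ are
$$2b-F(2/3),\qquad \frac{4b}3-\alpha-\frac19,\qquad \frac{4b}3-\frac{2\alpha}9-\frac49.$$
All three exceed $1/4$. Apply (5). ∎

#### A.6.2 The hedging strategy

Run both policies on the same price path, and let $d=X-X'$. Price moves do not change $d$. We process each block in three steps: the price move, the flat correction if any, and the competing correction if any. In particular, $|X|<\gamma+1$ whenever the competing policy corrects. Call a correction *upward* if it raises the pool price, and *downward* otherwise.

The account $A$ starts at zero. It receives $F(\Delta')$ at each competing correction and pays $R(\Delta)$ at each flat correction. It also gains $H_t(p_t-p_{t-1})$, where the position $H_t$ is chosen at the end of block $t-1$.

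For $x\ge2/3$, define
$$\ell_x(w)=w^2-F(x+w)=-F(x)-2(x-b)w.$$
This function is affine and decreasing in $w$. The account is always in one of three modes.

| Mode | Condition | Position $H$ | Invariant |
|---|---|---|---|
| $0$ | $-1\le d\le1$ | $0$ | $A\ge\chi(d)$ |
| $+$ | $x:=-d\ge2/3$ | $-2(x-b)$ | $A\ge\ell_x(X-\gamma)$ |
| $-$ | $x:=d\ge2/3$ | $2(x-b)$ | $A\ge\ell_x(-X-\gamma)$ |

We start in mode $0$. A price move changes both sides of the current invariant by the same amount. It remains to choose a valid mode after each correction. By reflection, it suffices to treat upward corrections in mode $0$ and all corrections in mode $+$.

**Mode $0$, upward competing correction of size $a$.** The new difference is $d+a=X-\gamma$, which lies in $[-1,1]$. Stay in mode $0$, by Lemma 9(a).

**Mode $0$, upward flat correction of size $\Delta\ge1$.** Afterwards $X=\gamma$ and the difference is $-(\Delta-d)$. If $\Delta-d<2/3$, stay in mode $0$, by Lemma 9(c). Otherwise enter mode $+$, by Lemma 9(b), since $\ell_{\Delta-d}(0)=-F(\Delta-d)$.

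In the four cases for mode $+$, write $w=X-\gamma$ before the correction. Then $X'=\gamma+w+x$ and $A\ge\ell_x(w)$.

**Mode $+$, upward competing correction.** Its size is $x+w$, and $w<1$. Afterwards $d=w$ and $A\ge w^2$. If $w\ge-1$, enter mode $0$, since $w^2\ge\chi(w)$. If $w<-1$, stay in mode $+$, since $w^2\ge w^2-\alpha=\ell_{-w}(w)$.

**Mode $+$, downward competing correction.** Write $X=-\gamma-u$. Then $x<u<1$, and the correction has size $u-x$. Since $w=-2\gamma-u\le-u$, we have $A\ge\ell_x(-u)$ beforehand. Afterwards $d=-u$ and
$$A\ge u^2-F(x-u)+F(u-x).$$
Enter mode $0$, by Lemma 9(d).

**Mode $+$, upward flat correction of size $\Delta$.** Here $w=\Delta$. Afterwards $X=\gamma$, the difference is $-(x+\Delta)$, and
$$A\ge G(\Delta)-F(x+\Delta)\ge\ell_{x+\Delta}(0).$$
Stay in mode $+$.

**Mode $+$, downward flat correction of size $\Delta$.** Here $w=-2\gamma-\Delta$. Afterwards $X=-\gamma$ and the difference is $u:=\Delta-x\le\Delta-2/3$.

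If $u\le-2/3$, stay in mode $+$. The sum $x+w$ is unchanged, so the required balance falls by
$$(2\gamma+\Delta)^2-(2\gamma)^2\ge\Delta^2\ge R(\Delta).$$
This covers the payment.

If $u>-2/3$, use $\ell_x(w)\ge\ell_x(-\Delta)$. After the payment, $A\ge G(\Delta)-F(-u)$. By Lemma 9(e), we may enter mode $0$ when $u<2/3$. We may enter mode $-$ when $u\ge2/3$, since that mode requires $A\ge\ell_u(0)=-F(u)$.

**The final balance.** In mode $0$, $A_T\ge\chi(d)\ge0$. In mode $+$, settlement gives $X'_T\le\gamma$, so $w\le-x$. Hence
$$A_T\ge\ell_x(-x)=x^2-\alpha\ge4/9-\alpha>0.$$
Mode $-$ is symmetric. Thus, on every path,
$$\sum_jF(\Delta'_j)-\sum_jR(\Delta_j)+\sum_{t=1}^TH_t(p_t-p_{t-1})\ge0.$$

The positions are predictable and satisfy $|H_t|\le4\max_{s\le T}|p_s|$, which is square-integrable. So the last sum has mean zero. Taking expectations proves Proposition 7. ∎

### A.7 Proof of Theorem 6

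**The bound.** Proposition 7 is inequality (3) with $\kappa=1$, $\lambda=\alpha$ and $s=2b$. Lemma 8 and $\mathcal N^\pi\le\mathcal N^g$ give the result.

**Sharpness: the first pool.** Take $g=1$ and $\varepsilon\in(0,1)$. The first pool has a large swap fee $\gamma$ and depth $2/(1+\varepsilon)^2$, so its flat threshold is $1+\varepsilon$. For $k=1,2$, put
$$w_k=\frac{1-kb}{k+1},\qquad z_k=b+w_k.$$
Then $w_2<0<w_1$, $z_k>0$, and $w_k+kz_k=1$. By (4),
$$w_k^2+kF(z_k)=\frac{(1-kb)^2}{k+1}+k\mu=\eta.\tag{7}$$

A *push* of size $a>0$ raises the price by $a$ with probability $\gamma/(\gamma+a)$. Otherwise it *fails* and lowers the price by $\gamma$. A push has mean zero.

The price evolves in cycles of five blocks. Each cycle begins with $(X,X')=\pm(\gamma+1,\gamma)$, where $X'$ is the gap under $\pi$. We describe the plus sign and reflect for the minus sign. As long as no push fails, the cycle runs as follows.

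1. Make a push of size $J$. The flat policy corrects by $1+J=1/\alpha$, and $\pi$ waits.
2. Make a mean-zero move $W\in\{w_1,w_2\}$, and write $W=w_K$. The policy $\pi$ corrects by $J+W$. Now $(X,X')=(\gamma+W,\gamma)$.
3. Make $K$ pushes of size $z_K$, with $\pi$ correcting after each. The flat excess never exceeds $1$, so the flat policy does nothing. We are back at $(\gamma+1,\gamma)$.

If a push fails, then $X'=0$ and $|X|\le1$. In that case, abandon the remaining steps and make one mean-zero move that takes $X$ to $\pm(\gamma+1)$. Let $\pi$ correct any excess. This restores $(X,X')=\pm(\gamma+1,\gamma)$. The same move starts the process from $X=X'=0$. The price stays constant in unused blocks.

This defines a martingale with bounded increments, and its cycles are i.i.d. up to reflection. A cycle contains a failure with probability $O(1/\gamma)$. The number and sizes of the corrections in a cycle are bounded independently of $\gamma$. As $\gamma\to\infty$, the expectations per cycle therefore converge to those computed without failures.

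Let $\bar k=\mathbb EK$. In this limit, the flat policy makes one correction per cycle, of squared size $1/\alpha^2$. The policy $\pi$ makes $1+\bar k$ corrections on average.

Take expectations in (7), using $Kz_K=1-W$ and $\mathbb EW=0$. This gives
$$\mathbb E[W^2+Kz_K^2]=\eta+2b-\alpha\bar k=J-\alpha\bar k.$$
The expected sum of squared sizes under $\pi$ is therefore
$$\mathbb E\big[(J+W)^2+Kz_K^2\big]=J^2+J-\alpha\bar k=\frac{1-\alpha}{\alpha^2}-\alpha\bar k.$$

**Sharpness: the second pool.** The second pool has depth $2$ and no swap fee. In each block, independently, its price moves with probability $(\bar k+\varepsilon)/5$, by $+1$ or $-1$ with equal chances.

The flat policy corrects every move at a loss of $1$. The policy $\pi$ never corrects this pool. By Lemma 1, both policies lose $\bar k+\varepsilon$ per cycle here in expectation.

**Sharpness: the totals.** As $\gamma\to\infty$, the expected number of corrections per cycle tends to $1+\bar k$ under $\pi$, and to $1+\bar k+\varepsilon$ under the flat policy. So for large fixed $\gamma$, the budget holds for all large $T$.

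Let $T\to\infty$, then $\gamma\to\infty$, and then $\varepsilon\to0$. The loss ratio tends to
$$\frac{(1-\alpha)/\alpha^2-\alpha\bar k+\bar k}{1/\alpha^2+\bar k}=1-\alpha.\qquad∎$$
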